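# A short proof of the expansion of the de-biased group Lasso in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda expanded the de-biased group Lasso estimator of a high-dimensional varying coefficient model into a Gaussian term and two small remainders, and showed that the covariance matrix of the Gaussian term converges blockwise. His setting has normal errors, conditionally sub-Gaussian covariates of polynomial dimension, sparse coefficients and a sparse precision matrix. We give a short proof in this setting, based on one application of Bernstein's inequality and one elementary Lasso inequality. Three of the original assumptions are not needed, and the bound on the effect of spline approximation becomes sharper. The original argument tacitly uses $n\log n=O(L^7)$, where $L$ is the spline dimension. Without this condition we obtain the same expansion after moving part of the first remainder into the second, and we show by an example that the unmodified first remainder can violate the asserted bound.

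**Keywords**: B-spline; de-sparsified Lasso; nodewise regression; slow rate; varying coefficient models.

## 1 Introduction

Let $(Y_i,\underline X_i,Z_i)$, $i=1,\dots,n$, be an i.i.d. sample from the model

$$Y_i=\sum_{j=1}^p g_j(Z_i)X_{i,j}+\epsilon_i. \tag{1}$$

Here $\underline X_i=(X_{i,1},\dots,X_{i,p})^T$ with $X_{i,1}\equiv1$, $Z_i\in[0,1]$, and $\epsilon_i\sim\mathrm N(0,\sigma_\epsilon^2)$ is independent of $(\underline X_i,Z_i)$. The dimension satisfies $p=O(n^{c_p})$ for a fixed $c_p>0$.

The de-biased Lasso originates in [15], [7] and [14], and versions for linear models with grouped covariates appear in [10] and [12]. A related estimator for additive models is studied in [4]. Honda [5] treated (1) by combining B-splines with a nodewise group Lasso. His Theorem 1 states that

$$\widehat{\boldsymbol b}-\boldsymbol\beta_0=n^{-1}\widehat\Theta\boldsymbol W^T\epsilon-\Delta_1+\Delta_2,$$

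where, in the notation of Section 2 and with probability tending to 1,

$$\max_j\|\Delta_{1,j}\|=o(n^{-1/2}),\qquad \max_j\|\Delta_{2,j}\|\le C L^{-5/2}s^{1/2}\log n. \tag{2}$$

It also states that the leading term is conditionally normal and that its normalized covariance matrix converges blockwise to the precision matrix.

The proof in [5], the only one known to us, consists of six lemmas and five propositions and applies Bernstein's inequality six times. We shorten it in three ways.

1. A single concentration bound covers the noise, the Gram matrix and the nodewise residuals.
2. The nodewise regressions are analysed through their residuals only. We need no restricted eigenvalue condition for them and no bound on their estimated coefficients.
3. The approximation error passes through the same linear map as the noise. The bound on the covariance matrix therefore gives the bound on $\Delta_2$ in one line.

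The tools have clear precedents. Lemma 2 below is the deterministic part of Lemma 3.1 of [8], and its use in Proposition 1 is the usual argument of [1] and [3]. The idea that a "slow rate" suffices for the nodewise Lasso appears in [13, Section 4], for one coefficient of a Gaussian linear model. Nodewise penalties of the order permitted by our Lemma 1 occur in [4]. Controlling approximation errors by the Cauchy–Schwarz inequality is customary in series estimation; see [11] and, for penalized varying coefficient models, [9]. Our contribution is to combine these ideas into a proof for Honda's estimator. Apart from textbook facts, the proof of Theorem 1 quotes only Bernstein's inequality.

One point in the statement of [5] needs correction. The step from (35) to Proposition 3 there uses $n\log n=O(L^7)$, which is not among the assumptions, although it holds in both inference procedures of [5, Section 3]. Under this condition we prove (2) exactly as stated. Without it, we prove (2) after an explicit regrouping of the two remainders that leaves their sum unchanged, and we show that (2) can be false without regrouping.

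Section 2 recalls the estimator and Section 3 states the results. The counterexample is described in Section 4, and Section 5 contains all the proofs.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the Euclidean, Frobenius and spectral norms, and $a\wedge b$ for the minimum of $a$ and $b$. For a vector $\boldsymbol v$ with blocks $v_k\in\mathbb R^L$, put $\mathrm P_1(\boldsymbol v):=\sum_k\|v_k\|$ and $\mathrm P_\infty(\boldsymbol v):=\max_k\|v_k\|$, so that $|\boldsymbol u^T\boldsymbol v|\le \mathrm P_\infty(\boldsymbol u)\mathrm P_1(\boldsymbol v)$. The $L\times L$ blocks of a matrix $M$ are $M_{j,k}$, and a subscript $-j$ deletes block $j$. The positive constants $c$ and $C$ may vary between occurrences but never depend on $n$ or on an index.

## 2 The de-biased group Lasso estimator

• **Regression spline model**: Let $B(z)=(B_1(z),\dots,B_L(z))^T$ be an equispaced B-spline basis of fixed order, scaled as in [5]. It satisfies

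$$B_m\ge0,\qquad \sum_{m=1}^L B_m\equiv\sqrt L,\qquad \int_0^1B_m(z)\,dz\le CL^{-1/2}. \tag{3}$$

In particular $\|B(z)\|^2\le L$. Put $\mathcal S_0:=\{j:g_j\not\equiv0\}$ and $s_0:=|\mathcal S_0|$. Each $g_j$ is approximated by $B^T\beta_{0j}$, with $\beta_{0j}=0$ for $j\notin\mathcal S_0$.

Let $\boldsymbol W=(W_1,\dots,W_p)$ be the $n\times pL$ matrix with rows $\underline W_i^T$, where $\underline W_i:=\underline X_i\otimes B(Z_i)$. Then

$$Y=\boldsymbol W\boldsymbol\beta_0+r+\epsilon,\qquad r_i:=\sum_{j\in\mathcal S_0}\{g_j(Z_i)-B^T(Z_i)\beta_{0j}\}X_{i,j}.$$

Set $\widehat\Sigma:=n^{-1}\boldsymbol W^T\boldsymbol W$, $\Sigma:=\mathrm E(\widehat\Sigma)$ and $\Theta:=\Sigma^{-1}$.

• **The estimators $\widehat{\boldsymbol\beta}$ and $\widehat{\boldsymbol b}$**: Let $\widehat{\boldsymbol\beta}$ minimize $n^{-1}\|Y-\boldsymbol W\boldsymbol\beta\|^2+2\lambda_0\mathrm P_1(\boldsymbol\beta)$. With $\widehat\Theta$ defined below, put

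$$\widehat{\boldsymbol b}:=\widehat{\boldsymbol\beta}+n^{-1}\widehat\Theta\boldsymbol W^T(Y-\boldsymbol W\widehat{\boldsymbol\beta}),\qquad \boldsymbol h:=\widehat{\boldsymbol\beta}-\boldsymbol\beta_0.$$

Substituting for $Y$ gives the identity

$$\widehat{\boldsymbol b}-\boldsymbol\beta_0=n^{-1}\widehat\Theta\boldsymbol W^T\epsilon-\Delta_1+\Delta_2, \tag{4}$$

where $\Delta_1:=(\widehat\Theta\widehat\Sigma-I_{pL})\boldsymbol h$ and $\Delta_2:=n^{-1}\widehat\Theta\boldsymbol W^Tr$. The extra factor $1/n$ in the definition of $\Delta_1$ in [5, (8)] is a misprint and is absent from the proofs there.

• **Construction of $\widehat\Theta$**: Let $\gamma_j^{(1)},\dots,\gamma_j^{(L)}$ be the columns of $\Gamma_j:=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$. Let $s$ be the largest number of nonzero blocks in any $\gamma_j^{(l)}$, with $s:=1$ if they all vanish. Writing $W_j^{(l)}$ for the $l$th column of $W_j$, define the columns of $\widehat\Gamma_j$ by

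$$\widehat\gamma_j^{(l)}\in\operatorname*{argmin}_\gamma\big\{n^{-1}\|W_j^{(l)}-\boldsymbol W_{-j}\gamma\|^2+2\lambda_j^{(l)}\mathrm P_1(\gamma)\big\}. \tag{5}$$

The minimizer is chosen as a measurable function of $\boldsymbol W$.

Let $A_j$ be the $pL\times L$ matrix whose $j$th block is $I_L$ and whose other blocks form $-\Gamma_j$. Define $\widehat A_j$ from $\widehat\Gamma_j$ in the same way, and put

$$E_j:=\boldsymbol WA_j,\qquad \widehat E_j:=\boldsymbol W\widehat A_j,\qquad T_j:=n^{-1}W_j^T\widehat E_j.$$

The matrix $T_j$ is called $T_j^2$ in [5]. The $j$th block row of $\widehat\Theta$ is $\widehat\Theta_j:=(\widehat A_jT_j^{-1})^T$, with a Moore–Penrose inverse if $T_j$ is singular. For $\widehat\Omega:=\widehat\Theta\widehat\Sigma\widehat\Theta^T$ and invertible $T_j$, the definitions give

$$\widehat\Omega_{j,k}=(T_j^{-1})^T\big(n^{-1}\widehat E_j^T\widehat E_k\big)T_k^{-1},\qquad T_j^T\Delta_{1,j}=n^{-1}\widehat E_j^T\boldsymbol W_{-j}\boldsymbol h_{-j}. \tag{6}$$

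## 3 Theoretical results

• **Basic assumptions**: We keep the labels of [5] and list only the parts of its assumptions that we use. Put

$$\delta:=\sqrt{\frac{L\log n}{n}},\qquad \zeta_n:=\sqrt{\frac{sL^4\log n}{n}},\qquad \tau_n:=\frac{s_0L^2\log n}{\sqrt n}.$$

**Assumption VC** The variable $Z_i$ has a density bounded by $C$, and $|\mathrm E(X_{i,j}|Z_i)|\le C$ for all $j$. The vector $\underline{\check X}_i:=(X_{i,j}-\mathrm E(X_{i,j}|Z_i))_{j=2}^p$ satisfies, for a constant $\sigma$ and all $\alpha\in\mathbb R^{p-1}$,

$$\mathrm{Var}(\alpha^T\underline{\check X}_i|Z_i)\ge c\|\alpha\|^2,\qquad \mathrm E\{\exp(\alpha^T\underline{\check X}_i)|Z_i\}\le\exp(\sigma^2\|\alpha\|^2/2).$$

**Assumption G** For $j\in\mathcal S_0$ we have $|g_j(Z_i)-B^T(Z_i)\beta_{0j}|\le CL^{-3}d_j$, where $\sum_{j\in\mathcal S_0}d_j\le C$.

**Assumption S1** $\lambda_{\min}(\Sigma)\ge c$.

**Assumption L** $\zeta_n\to0$ and $\tau_n\to0$. These are L(2) and L(3) of [5].

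The tuning parameters are nonrandom and satisfy

$$\lambda_0=K_0(\delta+L^{-3}\log n),\qquad K_1\delta\le\lambda_j^{(l)}\le K_2\sqrt L\,\delta, \tag{7}$$

where $K_0,K_1,K_2$ are constants and $K_0,K_1$ are sufficiently large. The choice in [5] is this $\lambda_0$ together with $\lambda_j^{(l)}$ of order $\sqrt L\,\delta$.

• **Two lemmas**: Let $\mathcal A$ be the set of all columns of $I_{pL},A_1,\dots,A_p$.

**Lemma 1** *Under Assumptions VC, G, S1 and L, we have $\mathrm E(r_i^2)\le CL^{-6}$. Moreover, for some constant $K$, the event $\mathcal E_n$ on which*

$$\max_{a\in\mathcal A}\mathrm P_\infty\big((\widehat\Sigma-\Sigma)a\big)\le K\delta,\qquad \mathrm P_\infty(n^{-1}\boldsymbol W^T\epsilon)\le K\delta,\qquad \frac{\|r\|}{\sqrt n}\le\frac{\sqrt{\log n}}{L^3}$$

*has probability tending to 1.*

All later estimates are deterministic on $\mathcal E_n$. The next inequality serves for both kinds of Lasso regression.

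**Lemma 2** *Let $y=M\theta+u$ with $\mathrm P_\infty(n^{-1}M^Tu)\le\lambda/2$. If $\theta+v$ minimizes $t\mapsto n^{-1}\|y-Mt\|^2+2\lambda\mathrm P_1(t)$, then*

$$n^{-1}\|Mv\|^2+\lambda\mathrm P_1(v)\le4\lambda\sum_k\big(\|\theta_k\|\wedge\|v_k\|\big).$$

• **Results on $\widehat{\boldsymbol\beta}$ and $\widehat\Theta$**:

**Proposition 1** *Under Assumptions VC, G, S1, L and (7), we have $\mathrm P_1(\boldsymbol h)\le Cs_0\lambda_0$ on $\mathcal E_n$ for all large $n$.*

**Proposition 2** *Under the same conditions, on $\mathcal E_n$ and for all large $n$, every $T_j$ is invertible, $\rho(T_j)+\rho(T_j^{-1})\le C$, and*

$$\max_{j,k}\rho(\widehat\Omega_{j,k}-\Theta_{j,k})\le C\zeta_n^{1/2}.$$

• **Results on $\widehat{\boldsymbol b}$**: Define

$$\omega_n:=1\wedge\sqrt{\frac{L^7}{n\log n}},\qquad \Delta_1^*:=\omega_n\Delta_1,\qquad \Delta_2^*:=\Delta_2-(1-\omega_n)\Delta_1.$$

Then $-\Delta_1^*+\Delta_2^*=-\Delta_1+\Delta_2$, and the starred and unstarred terms coincide when $L^7\ge n\log n$.

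**Theorem 1** *Let Assumptions VC, G, S1, L and (7) hold. Then*

$$\widehat{\boldsymbol b}-\boldsymbol\beta_0=n^{-1}\widehat\Theta\boldsymbol W^T\epsilon-\Delta_1^*+\Delta_2^*,\qquad n^{-1/2}\widehat\Theta\boldsymbol W^T\epsilon\,\big|\,\{\underline X_i,Z_i\}_{i=1}^n\sim\mathrm N(0,\sigma_\epsilon^2\widehat\Omega),$$

*and the following statements hold with probability tending to 1.*

*(a) For each fixed $m$, every principal submatrix of $\widehat\Omega-\Theta$ formed from $m$ block rows and columns has spectral norm at most $Cm\zeta_n^{1/2}$, which tends to 0.*

*(b) The remainders in (4) satisfy*

$$\max_j\|\Delta_{1,j}\|\le\frac{C\tau_n}{\omega_n\sqrt n},\qquad \max_j\|\Delta_{2,j}\|\le C\frac{\|r\|}{\sqrt n}\le C\frac{\sqrt{\log n}}{L^3}.$$

*(c) The regrouped remainders satisfy*

$$\max_j\|\Delta^*_{1,j}\|\le\frac{C\tau_n}{\sqrt n}=o(n^{-1/2}),\qquad \max_j\|\Delta^*_{2,j}\|\le C\frac{\sqrt{\log n}}{L^3}.$$

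Thus (2) always holds for $\Delta_1^*$ and $\Delta_2^*$. It holds for $\Delta_1$ and $\Delta_2$ themselves when $n\log n=O(L^7)$.

**Remark 1** Assumptions S2, E and L(1) of [5] are not imposed. The bound on $\Delta_2$ is smaller than that in (2) by the factor $\sqrt{sL\log n}$. Lemma 1 also confirms the conjecture in [5, Remark 4]: the nodewise scores are $O_p(\delta)$, whereas the order conjectured there is $L^{1/4}\delta$.

**Remark 2** Suppose in addition that $L^6/n\to\infty$. Then $\omega_n=1$ eventually and $n^{-1/2}\|r\|=O_p(L^{-3})$, so both remainders are $o_p(n^{-1/2})$ blockwise. By (a) and (8) below, $\lambda_{\min}(\widehat\Omega_{j,j})\ge c$ with probability tending to 1. Hence, for fixed $j$ and $z$,

$$\frac{\sqrt n\,B^T(z)(\widehat b_j-\beta_{0j})}{\{B^T(z)\widehat\Omega_{j,j}B(z)\}^{1/2}}\xrightarrow{d}\mathrm N(0,\sigma_\epsilon^2).$$

In [5, (30)] this limit requires $L^5/\{ns(\log n)^2\}\to\infty$.

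## 4 An example

The following model shows that the first bound in (2) can fail for $\Delta_1$ when $L$ grows slowly. It plays no role in the proof of Theorem 1.

Take $p=3$, $L=\lceil\sqrt{\log n}\,\rceil$ and $Z_i$ uniform on $[0,1]$. Let $(X_{i,2},X_{i,3})$ be centered normal with unit variances and correlation $1/2$, independent of $Z_i$. Let $g_1=g_2\equiv0$, $g_3\equiv1$ and $\beta_{03}=L^{-1/2}(1,\dots,1)^T$. Then $r=0$ and $s_0=s=1$.

Here $\Sigma=\mathrm E(\underline X_i\underline X_i^T)\otimes\int_0^1BB^Tdz$. The eigenvalues of the second factor lie between two positive constants (see [6]), so the same is true of $\Sigma$. Our assumptions therefore hold. So do the remaining assumptions of [5]. In particular, the conditional means bounded in its Assumption E are $B_l(Z_i)\le\sqrt L$ for $j=1$ and zero otherwise.

**Proposition 3** *In this model take $\lambda_0$ as in (7) and $\lambda_j^{(l)}=K_2\sqrt L\,\delta$, as in [5]. Then $\lambda_0\to0$, but $\sqrt n\max_j\|\Delta_{1,j}\|\ge c\sqrt{\log n}$ with probability tending to 1.*

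## 5 Proofs of theoretical results

We first record some facts about $\Sigma$. Assumption VC gives $\mathrm E(X_{i,j}^2|Z_i)\le C$. By (3) and the Cauchy–Schwarz inequality, $(v^TB)^2\le\sqrt L\sum_mv_m^2B_m$, and integration yields $\rho(\Sigma_{j,j})\le C$.

By the definition of $\Gamma_j$, all blocks of $\Sigma A_j$ vanish except the $j$th, which is $D_j:=\Sigma_{j,j}-\Sigma_{j,-j}\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$. Multiplying by $\Theta$ shows that the $k$th block of $A_j$ is $\Theta_{k,j}D_j$. Consequently

$$D_j^{-1}=\Theta_{j,j},\qquad A_j^T\Sigma A_k=D_j\Theta_{j,k}D_k,\qquad \rho(D_j)\le\rho(\Sigma_{j,j})\le C,\qquad \rho(\Theta_{j,k})\le\rho(\Theta)\le C. \tag{8}$$

Every $a\in\mathcal A$ therefore satisfies $a^T\Sigma a\le C$, and so $\|a\|\le C$ by Assumption S1. Since $a$ has at most $s+1$ nonzero blocks,

$$a^T\Sigma a\le C\quad\text{and}\quad\mathrm P_1(a)\le C\sqrt s\qquad(a\in\mathcal A). \tag{9}$$

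We use Bernstein's inequality in the following form [2, Theorem 2.10]. If $\bar\xi$ is the mean of $n$ independent copies of $\xi$, and $\mathrm E|\xi|^q\le q!\,\nu H^{q-2}/2$ for all integers $q\ge2$, then

$$\mathrm P\big(|\bar\xi-\mathrm E\xi|>\sqrt{2\nu t/n}+Ht/n\big)\le2e^{-t}\qquad(t>0). \tag{10}$$

**Proof of Lemma 1)** Minkowski's inequality and Assumption G give $\{\mathrm E(r_i^2)\}^{1/2}\le CL^{-3}\sum_jd_j\le CL^{-3}$. The bound on $\|r\|$ follows by Markov's inequality.

For the other two bounds we drop the index $i$. Let $V$ be $\epsilon$ or $a^T\underline W$ with $a\in\mathcal A$, and put $w:=\{\mathrm E(V^2|Z)\}^{1/2}$. We claim that

$$\mathrm E(w^2)\le C,\qquad w\le C\sqrt{Ls},\qquad \{\mathrm E(|V|^q|Z)\}^{1/q}\le C\sqrt q\,w\quad(q\ge2). \tag{11}$$

This is clear for $V=\epsilon$. For $V=\sum_kX_k\,a_k^TB(Z)$, the first two bounds follow from (9), because $\mathrm E(w^2)=a^T\Sigma a$ and $w\le C\|B(Z)\|\mathrm P_1(a)$. For the third, write $V=\mathrm E(V|Z)+\alpha(Z)^T\underline{\check X}$. We have $|\mathrm E(V|Z)|\le w$, and Assumption VC gives $\|\alpha(Z)\|\le Cw$. The usual moment bound for sub-Gaussian variables now proves (11). In the same way, $\{\mathrm E(|X_k|^q|Z)\}^{1/q}\le C\sqrt q$.

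The $k$th block of $n^{-1}\boldsymbol W^T\epsilon$ or of $(\widehat\Sigma-\Sigma)a$ has entries $\bar\xi_m-\mathrm E\xi_m$, $m=1,\dots,L$, where $\xi_m:=X_kB_m(Z)V$. Put $\nu_m:=\mathrm E\{B_m^2(Z)w^2\}$. By (3) and (11),

$$\sum_m\nu_m\le CL\qquad\text{and}\qquad B_m(Z)w\le CL\sqrt s.$$

The conditional Cauchy–Schwarz inequality and $q^q\le e^qq!$ give

$$\mathrm E|\xi_m|^q\le(Cq)^q\,\mathrm E\{(B_m(Z)w)^q\}\le\tfrac12q!\,(C\nu_m)(CL\sqrt s)^{q-2}.$$

There are at most $pL(2pL+1)$ triples $(k,m,V)$, a number polynomial in $n$. Apply (10) to each, with $t$ a large multiple of $\log n$. With probability tending to 1, for all $k$ and $V$,

$$\sum_{m=1}^L(\bar\xi_m-\mathrm E\xi_m)^2\le C\sum_{m=1}^L\Big\{\frac{\nu_m\log n}{n}+\frac{sL^2(\log n)^2}{n^2}\Big\}\le C\delta^2(1+\zeta_n^2).$$

Since $\zeta_n\to0$, the lemma follows. ∎

**Proof of Lemma 2)** Comparing the objective at $\theta+v$ and at $\theta$, and using $2n^{-1}u^TMv\le\lambda\mathrm P_1(v)$, we get

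$$n^{-1}\|Mv\|^2+\lambda\mathrm P_1(v)\le2\lambda\sum_k\big(\|v_k\|+\|\theta_k\|-\|\theta_k+v_k\|\big).$$

By the triangle inequality, the $k$th summand is at most $2(\|\theta_k\|\wedge\|v_k\|)$. ∎

From now on we work on $\mathcal E_n$ with $n$ large.

**Proof of Proposition 1)** The set $\mathcal A$ contains the coordinate vectors, and the $\ell_1$ norm of any $\boldsymbol v$ is at most $\sqrt L\,\mathrm P_1(\boldsymbol v)$. Hence

$$|\boldsymbol v^T(\widehat\Sigma-\Sigma)\boldsymbol v|\le K\sqrt L\,\delta\,\mathrm P_1(\boldsymbol v)^2. \tag{12}$$

As $\sqrt L\,\delta\le\zeta_n$, taking $\boldsymbol v$ supported on one block gives $\rho(\widehat\Sigma_{j,j})\le C$. Thus $\|n^{-1}W_j^Tr\|\le Cn^{-1/2}\|r\|$, and $\mathrm P_\infty(n^{-1}\boldsymbol W^T(r+\epsilon))\le\lambda_0/2$ when $K_0$ is large. Lemma 2 now yields

$$\boldsymbol h^T\widehat\Sigma\boldsymbol h\le4\lambda_0\sqrt{s_0}\,\|\boldsymbol h\|,\qquad \mathrm P_1(\boldsymbol h)\le4\sqrt{s_0}\,\|\boldsymbol h\|.$$

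By Assumption S1 and (12),

$$c\|\boldsymbol h\|^2\le4\lambda_0\sqrt{s_0}\,\|\boldsymbol h\|+16Ks_0\sqrt L\,\delta\,\|\boldsymbol h\|^2.$$

Since $s_0\sqrt L\,\delta\le\tau_n\to0$, we obtain $\|\boldsymbol h\|\le C\lambda_0\sqrt{s_0}$ and $\mathrm P_1(\boldsymbol h)\le Cs_0\lambda_0$. ∎

**Proof of Proposition 2)** Note that $\zeta_n=L^{3/2}\delta\sqrt s$. We derive three estimates.

First, by (9) each entry of $A_j^T(\widehat\Sigma-\Sigma)A_k$ is at most $C\delta\sqrt s$ in absolute value. Hence (8) gives

$$\|n^{-1}E_j^TE_k-D_j\Theta_{j,k}D_k\|_F\le C\zeta_n. \tag{13}$$

Second, let $a$ be the $l$th column of $A_j$, so that $W_j^{(l)}=\boldsymbol W_{-j}\gamma_j^{(l)}+\boldsymbol Wa$. Because $(\Sigma a)_{-j}=0$, we have $\mathrm P_\infty(n^{-1}\boldsymbol W_{-j}^T\boldsymbol Wa)\le K\delta\le\lambda_j^{(l)}/2$ when $K_1\ge2K$. Apply Lemma 2 to (5) and sum over $l$:

$$n^{-1}\|\widehat E_j-E_j\|_F^2\le4\sum_{l=1}^L\lambda_j^{(l)}\mathrm P_1(\gamma_j^{(l)})\le C\zeta_n. \tag{14}$$

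Third, the first order condition for (5) says that the $l$th column of $n^{-1}\boldsymbol W_{-j}^T\widehat E_j$ has $\mathrm P_\infty$ norm at most $\lambda_j^{(l)}$. Therefore

$$\|n^{-1}\widehat E_j^T\boldsymbol W_{-j}\boldsymbol v\|\le K_2L\delta\,\mathrm P_1(\boldsymbol v)\qquad\text{for all }\boldsymbol v\in\mathbb R^{(p-1)L}. \tag{15}$$

Taking for $\boldsymbol v$ the $L$ columns of $\Gamma_j$, we find

$$\|T_j-n^{-1}E_j^T\widehat E_j\|_F=\|n^{-1}\widehat E_j^T\boldsymbol W_{-j}\Gamma_j\|_F\le C\zeta_n. \tag{16}$$

By (8) and (13), $\rho(E_j)\le C\sqrt n$. Hence, by (14), replacing one or both factors of $n^{-1}E_j^TE_k$ by their estimates changes it by $O(\zeta_n^{1/2})$ in spectral norm. Thus (13) and (16) give, in spectral norm and uniformly in $j$ and $k$,

$$n^{-1}\widehat E_j^T\widehat E_k=D_j\Theta_{j,k}D_k+O(\zeta_n^{1/2}),\qquad T_j=D_j+O(\zeta_n^{1/2}).$$

Both $D_j$ and $D_j^{-1}$ are bounded by (8). So $T_j$ is invertible and $T_j^{-1}=D_j^{-1}+O(\zeta_n^{1/2})$. Substitution in (6) gives $\widehat\Omega_{j,k}=\Theta_{j,k}+O(\zeta_n^{1/2})$. ∎

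**Proof of Theorem 1)** The expansion is (4). The conditional distribution follows because $\widehat\Theta\boldsymbol W^T$ is a function of the covariates, which are independent of $\epsilon$. These two facts do not require $\mathcal E_n$.

Part (a) follows from Proposition 2, since the spectral norm of an $m\times m$ block matrix is at most $m$ times the largest spectral norm of a block.

For (b), combine (6), (15) and Propositions 1 and 2. Since $\lambda_0\le2K_0\delta/\omega_n$,

$$\|\Delta_{1,j}\|\le CL\delta\,\mathrm P_1(\boldsymbol h)\le\frac{Cs_0L\delta^2}{\omega_n}=\frac{C\tau_n}{\omega_n\sqrt n}.$$

Also,

$$\|\Delta_{2,j}\|\le\rho(n^{-1/2}\widehat\Theta_j\boldsymbol W^T)\frac{\|r\|}{\sqrt n}=\rho(\widehat\Omega_{j,j})^{1/2}\frac{\|r\|}{\sqrt n}\le C\frac{\|r\|}{\sqrt n}\le C\frac{\sqrt{\log n}}{L^3}.$$

In (c), the bound on $\Delta_1^*$ is immediate from (b), and so is the bound on $\Delta_2^*$ when $\omega_n=1$. When $\omega_n<1$, part (b) reads $\|\Delta_{1,j}\|\le C\tau_nL^{-7/2}\sqrt{\log n}$, which is of smaller order than $L^{-3}\sqrt{\log n}$. This proves (c). ∎

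**Proof of Proposition 3)** Write $\lambda:=K_2\sqrt L\,\delta$. In this model $\lambda_0$ is of exact order $1/L$. Hence $\lambda=o(\lambda_0)$, $\sqrt L\,\lambda\to0$ and $\sqrt n\,\lambda\lambda_0\ge c\sqrt{\log n}$. Since $p=3$, (12) gives $\rho(\widehat\Sigma-\Sigma)\le C\lambda$. Proposition 1 gives $\|\boldsymbol h\|\le C\lambda_0\to0$.

The first order condition for $\widehat{\boldsymbol\beta}$ is $\widehat\Sigma\boldsymbol h=n^{-1}\boldsymbol W^T\epsilon-\lambda_0\boldsymbol\kappa$, where $\kappa_k=\widehat\beta_k/\|\widehat\beta_k\|$ whenever $\widehat\beta_k\ne0$. Therefore

$$\|\Sigma\boldsymbol h+\lambda_0\boldsymbol\kappa\|\le C\lambda. \tag{17}$$

We have $\Sigma_{1,2}=\Sigma_{1,3}=0$ and $h_1=\widehat\beta_1$. The first block of (17) thus gives $h_1^T\Sigma_{1,1}h_1+\lambda_0\|h_1\|\le C\lambda\|h_1\|$, which forces $h_1=0$. Since $\|\beta_{03}\|=1$, we have $\widehat\beta_3\ne0$ and $\|\boldsymbol\kappa\|\ge1$. By (17) again, $\|h_k\|\ge c\lambda_0$ for some $k\in\{2,3\}$. Let $j$ be the other element of $\{2,3\}$.

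Block $k$ of $\gamma_j^{(l)}$ is $e_l/2$, where $e_l$ is the $l$th coordinate vector. The first order condition for (5) and Lemma 1 give $\|\widehat\Sigma_{-j,-j}(\widehat\gamma_j^{(l)}-\gamma_j^{(l)})\|\le C\lambda$. As $\lambda_{\min}(\widehat\Sigma)\ge c$, it follows that $\|\widehat\gamma_j^{(l)}-\gamma_j^{(l)}\|\le C\lambda$.

In particular, the block $\widehat\gamma_{j,k}^{(l)}$ is nonzero. The same first order condition then shows that the $l$th column of $n^{-1}W_k^T\widehat E_j$ equals $\lambda\widehat\gamma_{j,k}^{(l)}/\|\widehat\gamma_{j,k}^{(l)}\|$, which is within $C\lambda^2$ of $\lambda e_l$. Thus

$$\|n^{-1}W_k^T\widehat E_j-\lambda I_L\|_F\le C\sqrt L\,\lambda^2\le\lambda/2.$$

Since $h_1=0$, (6) gives

$$\|T_j^T\Delta_{1,j}\|=\|n^{-1}\widehat E_j^TW_kh_k\|\ge\lambda\|h_k\|/2\ge c\lambda\lambda_0.$$

The claim follows from $\rho(T_j)\le C$. ∎
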